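# A Short Proof of the Group-Wise Error Rates of Gradient Descent under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack state that a softmax classifier trained by gradient descent has error asymptotic to $\kappa/(\varepsilon th)$ on a group of proportion $\varepsilon$. Here $t$ is the number of steps, $h$ is the step size, and $\kappa>0$ does not depend on $\varepsilon$. We give a short, self-contained proof of this law that works directly on the discrete iterates, for any initialization and any step size. The printed statement lacks a hypothesis and is false without it: the SVM dual solutions must all give the group the same share of their mass, strictly between $0$ and $1$. We prove the law under this condition, with explicit constants, and show that the condition is necessary for finite separable training sets. The proof therefore covers every such training set for which the law is true.

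## 1 Introduction

A classifier fitted by empirical risk minimization may rely on a feature that tracks the label only on a majority of the samples. Common remedies retrain the last layer on balanced data (Kirichenko et al., 2023) or upweight the samples that are learned late (Liu et al., 2021). It is therefore useful to know how fast a linear layer learns each group.

The main theorem of Lompo and Kenfack ([LK], Theorem 4.1) asserts that there are constants $\kappa_{\rm maj},\kappa_{\rm min}>0$, independent of the minority proportion $\varepsilon$, such that

$$
\mathbb E_{\mathcal G_{\rm maj}}[1-p_y]=\frac{\kappa_{\rm maj}}{(1-\varepsilon)\,th}+o\Big(\frac1{th}\Big),\qquad
\mathbb E_{\mathcal G_{\rm min}}[1-p_y]=\frac{\kappa_{\rm min}}{\varepsilon\, th}+o\Big(\frac1{th}\Big).\tag{1}
$$

Their argument concerns a noise-free special case. It reduces the dynamics to one dimension, compares the iterates with a differential equation, expands two Laplace integrals, and inverts the result with the Lambert function.

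In this work we follow a single vector, the mean of the signed samples weighted by their current errors. Its squared norm decreases up to a telescoping term, and the vector converges to the point of the data's convex hull nearest to the origin. The reciprocal of the mean error then grows linearly, and the location of the nearest point determines how the groups share the error. The proof (Appendix B) uses only compactness, Jensen's inequality and a first-order Taylor expansion. It also shows where (1) fails, so that some correction of the statement is unavoidable (Section 5).

## 2 Problem Setup

A sample has a label $y\in\{-1,1\}$ and features $\tilde x=(r,s)\in\mathbb R^D$. In [LK], $s=Ar+\xi$ on the majority group and $s=Br+\xi$ on the minority group, where $\xi$ is noise. We use this structure only in examples.

Let $P_{\rm maj}$ and $P_{\rm min}$ be the laws of the signed sample $u=y\tilde x$ in the two groups. They may be empirical or continuous. The symbol $\mathbb E$ denotes expectation under

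$$P=(1-\varepsilon)P_{\rm maj}+\varepsilon P_{\rm min},\qquad 0<\varepsilon<1.$$

When $\varepsilon$ varies, the two group laws stay fixed.

The model applies a softmax to the logits $w_{-1}^\top\tilde x$ and $w_1^\top\tilde x$. It is trained on the mean cross-entropy by full-batch gradient descent with step size $h$. The gradients of one sample's loss with respect to $w_{\pm1}$ are $\mp(1-p_y)u$. With $\theta_t=w_1^t-w_{-1}^t$, we therefore have

$$
q_t(u):=1-p_y(\tilde x,w^t)=\frac1{1+e^{\theta_t^\top u}},\qquad \theta_{t+1}=\theta_t+2h\,\mathbb E[q_t(u)\,u].\tag{2}
$$

**Assumption 2.1 (Bounded separable data).** *On the support $S$ of $P$, we have $\|u\|\le R$, and $\theta^\top u\ge1$ for some fixed vector $\theta$.*

For a finite training set, this is just feasibility of the SVM problem, which [LK] also require.

Let $K$, $K_{\rm maj}$ and $K_{\rm min}$ be the convex hulls of the supports of $P$, $P_{\rm maj}$ and $P_{\rm min}$. These sets are compact and avoid the origin. Denote their distances to the origin by $\gamma$, $\gamma_{\rm maj}$ and $\gamma_{\rm min}$. The unique point $c\in K$ of norm $\gamma$ is the projection of the origin on $K$, so

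$$c^\top x\ge\gamma^2\qquad\text{for all }x\in K.\tag{3}$$

**Definition 2.2 (Minority shares).** *The set of minority shares is*

$$\Pi=\{\pi\in[0,1]:\ c\in(1-\pi)K_{\rm maj}+\pi K_{\rm min}\}.$$

This set is nonempty, compact and independent of $\varepsilon$. For finite data, the convex weights that represent $c$ are the SVM dual solutions normalized to have total mass one. Thus $\Pi$ records the mass they can place on the minority group.

## 3 Related Works

**Implicit Bias on Separable Data.** Soudry et al. (2018, Theorem 4) identify the limit of the iterates after subtracting their logarithmic drift. Their result holds for small steps and generic finite data whose support vectors span the data. Wu et al. (2023) allow any constant step size under the same nondegeneracy. For such data, the group errors can be read off from these theorems, whose proofs then carry the difficulty. We neither use them nor need to control the residual.

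**Convergence of the Normalized Gradient.** The closest work is Ji and Telgarsky (2021). For finite data and suitably bounded steps, they show that a normalized gradient decreases in norm and converges, by viewing the dual iterates as mirror descent. Hirai and Sakabe (2024) prove convergence of the gradient to a minimum-norm point for general smooth convex functions. The plan of combining monotonicity with a bound on a time average is taken from Ji and Telgarsky. We settle for approximate monotonicity, which follows from the positivity of a covariance matrix. This dispenses with the smoothed margin, its convex conjugate, Bregman distances and the step-size condition, and it applies to continuous laws.

**Perceptron Arguments.** Step 2 of our proof adapts Novikoff (1962). Perceptron arguments for logistic regression, including the use of the mean error as a measure of progress, appear in Ji and Telgarsky (2018) and Wu et al. (2024). Wen et al. (2026) relate the iterate to its next update by an entropy inequality, which is the role Jensen's inequality plays in Step 1.

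## 4 Main Results

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Fix any initialization, any $\varepsilon\in(0,1)$ and any $H>0$. There are numbers $\pi_t\in\Pi$ such that, as $th\to\infty$ and uniformly in $h\in(0,H]$,*

$$
\mathbb E_{\mathcal G_{\rm maj}}[1-p_y]=\frac{1-\pi_t}{2\gamma^2(1-\varepsilon)\,th}+o\Big(\frac1{th}\Big),\qquad
\mathbb E_{\mathcal G_{\rm min}}[1-p_y]=\frac{\pi_t}{2\gamma^2\varepsilon\,th}+o\Big(\frac1{th}\Big).
$$

*In particular, if*

$$\Pi=\{\pi\}\quad\text{with }0<\pi<1,\tag{4}$$

*then (1) holds with the positive constants*

$$\kappa_{\rm maj}=\frac{1-\pi}{2\gamma^2},\qquad \kappa_{\rm min}=\frac{\pi}{2\gamma^2},$$

*which depend on neither $\varepsilon$, nor $h$, nor the initialization.*

The uniformity covers both a fixed step size and the regime $h=O(\ln t/t)$, $th\to\infty$ of [LK, Theorem C.5]. The proof is in Appendix B. The following converse, proved in Appendix C, shows that assuming (4) loses nothing on finite data.

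**Proposition 4.2 (Necessity).** *Suppose Assumption 2.1 holds and $S$ is finite. If (1) holds for a fixed step size, with the same positive constants at two different values of $\varepsilon$, then (4) holds.*

The computations in [LK, Appendix D] take $\xi=0$ and $A=-B=M$ with $M$ an isometry. In that case (4) is automatic, and their density and initialization assumptions are unnecessary.

**Corollary 4.3 (Opposite alignments).** *Suppose Assumption 2.1 holds, $\xi=0$ and $A^\top B=-I$. Then (1) holds with $\kappa_g=1/(2\gamma_g^2)$ for $g\in\{{\rm maj},{\rm min}\}$.*

*Proof.* The two hulls are orthogonal, since $(z,Az)^\top(z',Bz')=0$. The least squared norm in $(1-\pi)K_{\rm maj}+\pi K_{\rm min}$ is therefore $(1-\pi)^2\gamma_{\rm maj}^2+\pi^2\gamma_{\rm min}^2$. This quadratic has minimum $\gamma^2=(\gamma_{\rm maj}^{-2}+\gamma_{\rm min}^{-2})^{-1}$, attained only at $\pi=\gamma^2/\gamma_{\rm min}^2\in(0,1)$. Apply Theorem 4.1. □

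If $A=-B$ is an isometry and $yr$ has the same support in both groups, this gives $\kappa_{\rm maj}=\kappa_{\rm min}=\|\mathbf v\|^2/4$, where $\mathbf v$ is the SVM solution on the relevant features. For scalar $yr$ with lower endpoint $\alpha$, the value is $1/(4\alpha^2)$. The value $1/(4\alpha^3)$ in [LK, Section D.7] results from dropping a factor $1/\alpha$ in a denominator.

Condition (4) can also be checked outside this model.

**Proposition 4.4 (Checking the condition).** *Under Assumption 2.1, $\Pi\subset(0,1)$ if and only if $\gamma<\min(\gamma_{\rm maj},\gamma_{\rm min})$, that is, deleting either group increases the margin. Moreover, $\Pi$ is a single point in each of the following cases:*

*(i) the training set is finite and any $D+1$ or fewer signed samples are affinely independent, as holds for almost every training set;*

*(ii) $\xi=0$ and $A-B$ is injective.*

*Proof.* We have $0\in\Pi$ exactly when $c\in K_{\rm maj}$, which means $\gamma_{\rm maj}=\gamma$. The case $1\in\Pi$ is symmetric.

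(i) By (3), a convex combination equal to $c$ uses only samples on the hyperplane $c^\top u=\gamma^2$. There are at most $D$ of these and they are affinely independent, so the weights are unique.

(ii) Let $c=(1-\pi)x+\pi x'$ with $x\in K_{\rm maj}$ and $x'\in K_{\rm min}$. The two summands lie in the graphs of $A$ and $B$, which meet only at $0$. Hence $c$ determines $\pi x'$. By (3), the inner products of the summands with $c$ are at least $(1-\pi)\gamma^2$ and $\pi\gamma^2$. They add up to $\gamma^2$, so $\pi=c^\top(\pi x')/\gamma^2$ is determined too. □

## 5 Impact of the Geometry on the Group-Wise Rates

Both parts of condition (4) can fail within the model of [LK]. In the following examples, $y$ is a uniform sign and the second coordinate of $s$ separates the groups, so their Assumption 2.3 holds.

**Example 5.1 (A constant can vanish).** Let $z$ be independent of $y$, and either equal to $1$ or uniform on $[1,2]$. Take $r=(yz,1)$, $A=I$, $B=5I$ and $\xi=0$. The signed samples are $(z,y,z,y)$ in the majority group and $(z,y,5z,5y)$ in the minority group.

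Every point of $(1-\pi)K_{\rm maj}+\pi K_{\rm min}$ has first coordinate at least $1$ and third coordinate at least $1+4\pi$. Since $(1,0,1,0)\in K_{\rm maj}$, this point is $c$, and $\Pi=\{0\}$. By Theorem 4.1, the minority error is $o(1/(th))$ for every $\varepsilon$, which contradicts (1). Here the minority group is learned faster, however rare it is.

The extra assumptions of [LK, Theorem C.5] do not exclude this example. For uniform $z$, we have $\mathbf v=(1,0)$, the margin $y\mathbf v^\top r=z$ has a positive density on $[1,2]$, and the law of $r$ depends only on the label. The sets $\{s_2<2\}$ and $\{s_2>4\}$ satisfy their Assumption C.3, and the initialization is arbitrary.

**Example 5.2 (Noise can make the share ambiguous).** Take $r=(y,1)$, $A=-B=I$ and $\xi=(\pm\frac12,0)$ with an independent uniform sign. All signed samples have first coordinate $1$. The third coordinate ranges over $[\frac12,\frac32]$ on $K_{\rm maj}$ and over $[-\frac32,-\frac12]$ on $K_{\rm min}$. Each value $b$ in these ranges is attained at $(1,0,b,0)$.

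Hence $c=(1,0,0,0)$ and $\Pi=[\frac14,\frac34]$. By Theorem 4.1, both errors have the orders predicted by (1). By Proposition 4.2, no pair of constants works for two different values of $\varepsilon$.

## 6 Discussion

Under (4), the leading coefficient of the worst-group error is

$$\frac1{2\gamma^2}\max\Big\{\frac{1-\pi}{1-\varepsilon},\frac\pi\varepsilon\Big\},$$

which is smallest at $\varepsilon=\pi$. The equal proportions recommended in [LK, Corollary 4.2] are thus optimal at leading order exactly when $\pi=\frac12$, as in the symmetric case following Corollary 4.3.

For finite separable training sets, Theorem 4.1 and Proposition 4.2 decide when (1) holds. For continuous laws we prove only that (4) is sufficient, and we assume that the whole feature vector is bounded. The density assumption in [LK] explicitly bounds only its projection on $\mathbf v$.

## References

Hiroshi Hirai and Keiya Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746, 2024.

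Ziwei Ji and Matus Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

Ziwei Ji and Matus Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In *Algorithmic Learning Theory*, 2021. arXiv:1906.04540.

Polina Kirichenko, Pavel Izmailov, and Andrew Gordon Wilson. Last layer re-training is sufficient for robustness to spurious correlations. In *International Conference on Learning Representations*, 2023.

Evan Z. Liu, Behzad Haghgoo, Annie S. Chen, Aditi Raghunathan, Pang Wei Koh, Shiori Sagawa, Percy Liang, and Chelsea Finn. Just train twice: Improving group robustness without training group information. In *International Conference on Machine Learning*, 2021.

[LK] Boammani Aser Lompo and Patrik Kenfack. Characterizing gradient descent dynamics under spurious correlations. Preprint.

Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

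Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19(70):1–57, 2018.

Haodong Wen, Kaiyue Wen, and Jiaye Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.

Jingfeng Wu, Vladimir Braverman, and Jason D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. In *Advances in Neural Information Processing Systems*, 2023.

Jingfeng Wu, Peter L. Bartlett, Matus Telgarsky, and Bin Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. In *Conference on Learning Theory*, 2024.

# Appendix

## A Notations

Define the mean error, the error-weighted average and the error-weighted mean sample by

$$Q_t=\mathbb E[q_t],\qquad \langle f\rangle_t=\frac{\mathbb E[q_tf]}{Q_t},\qquad m_t=\langle u\rangle_t\in K.$$

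Put $a_t=2hQ_t\le2H$ and $\tau_t=\sum_{k<t}a_k$. The update (2) becomes

$$\theta_{t+1}=\theta_t+a_tm_t.\tag{5}$$

Bounds written $O(\cdot)$ hold for all $t\ge0$, and $o(\cdot)$ refers to $th\to\infty$. Both may depend on $P$, $\theta_0$ and $H$, and both are uniform in $h\in(0,H]$ and $u\in S$.

For $k\le t$ we have $\|\theta_k\|\le\|\theta_0\|+R\tau_t$ and $Q_k\ge\frac12e^{-R\|\theta_k\|}$. Therefore

$$th\,e^{-R\|\theta_0\|-R^2\tau_t}\le\tau_t\le2th,$$

so $\tau_t\to\infty$ if and only if $th\to\infty$, uniformly in $h$.

We use Cesàro averaging in the following form. If $b_t$ is bounded and $b_t=o(1)$, then

$$\sum_{k<t}a_kb_k=o(\tau_t),\qquad\sum_{k<t}hb_k=o(th).\tag{6}$$

Indeed, for each fixed $T$, the indices with $kh\le T$ contribute only $O(T+H)$ to either sum.

## B Proof of Theorem 4.1

The first four steps show that $m_t\to c$ and $Q_t\sim1/(2\gamma^2th)$. The groups enter only in the last step.

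**Step 1: Bounding the mean error from below.** By (3) and (5),

$$c^\top\theta_t\ge c^\top\theta_0+\gamma^2\tau_t,\tag{7}$$

so $\|\theta_t\|\to\infty$. Fix $\eta>0$ and cover $S$ by finitely many open balls of diameter $\eta$ centered in $S$. Let $p>0$ be the smallest of their probabilities.

Since $c\in K$, some $u_0\in S$ satisfies $\theta_t^\top u_0\le\theta_t^\top c\le\gamma\|\theta_t\|$. Integrating $q_t$ over a ball of the cover that contains $u_0$ gives $Q_t\ge\frac p2e^{-(\gamma+\eta)\|\theta_t\|}$. As $\eta$ is arbitrary, this proves the last inequality in

$$\theta_t^\top m_t\ \le\ \log\langle e^{\theta_t^\top u}\rangle_t\ \le\ \log\frac1{Q_t}\ \le\ (\gamma+o(1))\|\theta_t\|.\tag{8}$$

The first inequality is Jensen's, and the second holds because $q_te^{\theta_t^\top u}\le1$.

**Step 2: Bounding every error from above.** For $x\ne0$ we have $\|x+z\|\le\|x\|+(x^\top z+\frac12\|z\|^2)/\|x\|$. With (5) and (8), this gives

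$$\|\theta_{t+1}\|-\|\theta_t\|\le a_t\,\frac{\theta_t^\top m_t+HR^2}{\|\theta_t\|}\le a_t(\gamma+o(1)).$$

The left side is also at most $Ra_t$ for every $t$, so (6) yields $\|\theta_t\|\le(\gamma+o(1))\tau_t$. Expanding the square and using (7),

$$\|\theta_t/\tau_t-c\|^2\le\gamma^2-2\gamma^2+\gamma^2+o(1)=o(1).$$

By (3), it follows that $\theta_t^\top u\ge\gamma^2\tau_t/2$ on $S$ once $\tau_t$ exceeds a constant. Set $\delta_t=e^{-\gamma^2\tau_t/2}$. From $q_t\le\min(1,e^{-\theta_t^\top u})$ and (8), we obtain

$$q_t(u)=O(\delta_t),\qquad a_t=O(\delta_t),\qquad\log\frac1{Q_t}\le(\gamma^2+o(1))\tau_t.\tag{9}$$

Since $a_t\le 2H$ and $\delta_t-\delta_{t+1}=\delta_t(1-e^{-\gamma^2a_t/2})$, we also have

$$a_t\delta_t=O(\delta_t-\delta_{t+1}),\qquad\text{and hence}\qquad\sum_{k<t}a_k\delta_k=O(1).\tag{10}$$

**Step 3: Expanding one update.** Let $d=a_tm_t^\top u$, so that $|d|\le R^2a_t\le2HR^2$. By (2), Taylor's formula in $d$ (uniformly in $q_t\in[0,1]$) and (9),

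$$\frac{q_{t+1}}{q_t}=\frac1{q_t+(1-q_t)e^{d}}=1-(1-q_t)d+O(d^2)=1-a_tm_t^\top u+O(a_t\delta_t).$$

This ratio is at least $e^{-2HR^2}$, and so is its average $\rho_t:=\langle q_{t+1}/q_t\rangle_t=Q_{t+1}/Q_t$. Apply $\langle\cdot\rangle_t$ to the expansion, first as it stands and then after multiplying it by $u-m_t$:

$$\rho_t=1-a_t\|m_t\|^2+O(a_t\delta_t),\tag{11}$$

$$\rho_t\,(m_{t+1}-m_t)=-a_t\Sigma_tm_t+O(a_t\delta_t).\tag{12}$$

Here $\Sigma_t=\langle(u-m_t)u^\top\rangle_t$ is a covariance matrix, so $m_t^\top\Sigma_tm_t\ge0$. Equation (12) also gives $\|m_{t+1}-m_t\|^2=O(a_t^2)=O(a_t\delta_t)$. Hence

$$\|m_{t+1}\|^2-\|m_t\|^2=2m_t^\top(m_{t+1}-m_t)+\|m_{t+1}-m_t\|^2\le O(a_t\delta_t).$$

By (10), there is a constant $C>0$, independent of $h$, such that $\|m_t\|^2+C\delta_t$ is nonincreasing in $t$.

**Step 4: Identifying the limits.** Use in turn this monotonicity, then (10) and (11), then $1-\rho\le\log(1/\rho)$, and finally (9):

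$$
\begin{aligned}
\tau_t\|m_t\|^2&\le\sum_{k<t}a_k\big(\|m_k\|^2+C\delta_k\big)=\sum_{k<t}(1-\rho_k)+O(1)\\
&\le\log\frac{Q_0}{Q_t}+O(1)\le(\gamma^2+o(1))\tau_t.
\end{aligned}
$$

By (3), $\|m_t-c\|^2\le\|m_t\|^2-\gamma^2$, so $m_t=c+o(1)$. Now (11), together with $\rho_t=1+o(1)$, gives

$$\frac1{Q_{t+1}}-\frac1{Q_t}=\frac{1-\rho_t}{\rho_tQ_t}=\frac{2h}{\rho_t}\big(\|m_t\|^2+O(\delta_t)\big)=2h(\gamma^2+o(1)).$$

The last $o(1)$ is bounded, so summing with (6) yields

$$Q_t=\frac{1+o(1)}{2\gamma^2th}.\tag{13}$$

**Step 5: Splitting the error between the groups.** Let $\hat\pi_t=\varepsilon\,\mathbb E_{\mathcal G_{\rm min}}[q_t]/Q_t$. Then

$$\mathbb E_{\mathcal G_{\rm maj}}[q_t]=\frac{(1-\hat\pi_t)Q_t}{1-\varepsilon},\qquad\mathbb E_{\mathcal G_{\rm min}}[q_t]=\frac{\hat\pi_tQ_t}{\varepsilon}.\tag{14}$$

Taking the error-weighted mean within each group shows that $m_t\in(1-\hat\pi_t)K_{\rm maj}+\hat\pi_tK_{\rm min}$. The hulls are compact and $m_t\to c$. Thus, along any sequence of pairs $(t,h)$ with $h\le H$ and $th\to\infty$, every limit point of $\hat\pi_t$ lies in $\Pi$.

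Let $\pi_t$ be a point of $\Pi$ nearest to $\hat\pi_t$. Then $\hat\pi_t=\pi_t+o(1)$, and substituting this and (13) into (14) proves the theorem. □

## C Proof of Proposition 4.2

List the atoms $u_n$ of the two group laws, counting a point twice if it occurs in both groups. Let $P_n$ and $P_n'$ be their masses at the two proportions $\varepsilon\ne\varepsilon'$. Primes refer throughout to the second run.

Call a probability vector $\lambda$ *optimal* if $\sum_n\lambda_nu_n=c$, and let $\pi(\lambda)$ be its mass on the minority group. Then $\Pi$ is the set of values $\pi(\lambda)$ over optimal $\lambda$.

**Step 1: Passing to the limit.** Put $\nu_{t,n}=P_nq_t(u_n)/Q_t$. Along a common subsequence, $\nu_t\to\nu$ and $\nu_t'\to\nu'$. Both limits are optimal, because $m_t\to c$ in both runs. By (1), both have minority mass

$$\pi:=\frac{\kappa_{\rm min}}{\kappa_{\rm maj}+\kappa_{\rm min}}\in(0,1).$$

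Since $q_t=(1-q_t)e^{-\theta_t^\top u}$ and $q_t\to0$, we have $\log(\nu_{t,n}/P_n)=-\theta_t^\top u_n-\log Q_t+o(1)$. Any two optimal vectors $\lambda,\mu$ have the same total mass and the same mean, so

$$\sum_n(\lambda_n-\mu_n)\log\frac{\nu_{t,n}}{P_n}\to0.\tag{15}$$

The same holds for the second run.

Take $\mu=\nu$. If $\nu_n=0<\lambda_n$ for some $n$, the sum in (15) would tend to $-\infty$ along the subsequence. Hence the support of $\nu$ contains that of every optimal vector. The same is true of $\nu'$, so the two have a common support $N$.

**Step 2: Comparing the two runs.** Subtract the two versions of (15), both with $\mu=\nu$, and pass to the limit. For every optimal $\lambda$,

$$\sum_{n\in N}(\lambda_n-\nu_n)\log\frac{\nu_n}{\nu_n'}=\sum_{n\in N}(\lambda_n-\nu_n)\log\frac{P_n}{P_n'}=\big(\pi(\lambda)-\pi\big)\log\frac{\varepsilon(1-\varepsilon')}{\varepsilon'(1-\varepsilon)}.$$

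For $\lambda=\nu'$, the right side is zero, while each term on the left is negative unless $\nu_n=\nu'_n$. Hence $\nu=\nu'$, and the left side vanishes for every optimal $\lambda$. The last logarithm is nonzero because $\varepsilon\ne\varepsilon'$. Therefore $\pi(\lambda)=\pi$ for every optimal $\lambda$, that is, $\Pi=\{\pi\}$. □
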